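\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumptions}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\title[Tail-free HWI inequalities]{Tail-free HWI inequalities for granular media under non-convex potentials, with related estimates for log gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the granular media equation on $\R^d$ with an external potential such that $D^2V\ge-\beta$ everywhere and $D^2V\ge\alpha$ outside the ball of radius $r$, and an even convex interaction such that $D^2W\ge\gamma$ on the ball of radius $2r$. For two measures with the same center of mass, Mustapha proved an HWI inequality whose constant is positive only if both measures have small tails. We remove the tails from this inequality. The price is an explicit factor in front of the dissipation term, and some such factor is necessary in general. Without diffusion, the result holds under the sharp condition $\beta<2\gamma$, with the best convexity constant. With diffusion and potentials of polynomial growth, it holds uniformly in the temperature and the dimension, provided $\beta$ is at most a small universal multiple of $\min(\alpha,\gamma)$. We also prove HWI inequalities without the extra factor, whose constants involve the second moment of only one of the two measures. Finally, for the log gas in the potential $x^4/4+cx^2/2$, an HWI inequality with a positive constant holds near the equilibrium measure if and only if $c>-2$.
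\end{abstract}

\maketitle

\section{Introduction}

\subsection{HWI inequalities for the granular media equation}
This paper is concerned with functional inequalities for the equation
\begin{equation}\label{eq:gm}
\partial_t\mu=\sigma\Delta\mu+\nabla\cdot\Big[\mu\nabla\Big(\frac12V+W*\mu\Big)\Big]
\end{equation}
on $\R^d$, at a temperature $\sigma\ge0$. Its entropy and its dissipation are
\begin{align*}
\Sigma(\mu)&=\sigma\int\mu\log\mu+\frac12\int V\,d\mu+\frac12\iint W(x-y)\,\mu(dx)\mu(dy),\\
D(\mu)&=\int\Big|\sigma\nabla\log\mu+\frac12\nabla V+\nabla W*\mu\Big|^2d\mu .
\end{align*}
When the potentials are uniformly convex, Carrillo, McCann and Villani \cite{CMV} extended to $\Sigma$ the HWI inequality of Otto and Villani \cite{OV}:
\begin{equation}\label{eq:hwi}
\Sigma(\rho_0)-\Sigma(\rho_1)\le\sqrt{D(\rho_0)}\,W_2(\rho_0,\rho_1)-\frac\lambda2W_2(\rho_0,\rho_1)^2 .
\end{equation}
Here $W_2$ is the Wasserstein distance. For $\lambda>0$, inequality \eqref{eq:hwi} yields transportation and log-Sobolev inequalities, and hence a rate of convergence. Mustapha \cite{Mus} studied the situation in which $V$ and $W$ are uniformly convex in different regions.

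\begin{assump}\label{ass}
The potentials are of class $C^2$, and for some $\alpha,\beta,\gamma,r>0$:
\begin{itemize}
\item[(A1)] $D^2V\ge-\beta$ on $\R^d$, and $D^2V\ge\alpha$ on $\{|x|\ge r\}$;
\item[(A2)] $W$ is even and convex, and $D^2W\ge\gamma$ on $\{|x|\le2r\}$.
\end{itemize}
\end{assump}

The main theorem of \cite{Mus}, stated there for even $V$, is that two measures with the same center of mass satisfy \eqref{eq:hwi} with
\begin{equation}\label{eq:mus}
\lambda=\lambda_0-2\gamma P_r,\qquad \lambda_0=\frac{\min(\alpha,2\gamma-\beta)}2,\qquad P_r=\max_{i=0,1}\rho_i(|x|>r).
\end{equation}
For symmetric measures the constant becomes $\frac12\min(\alpha,2\gamma(1-2P_r)-\beta)$. Both constants are negative as soon as one of the measures has half of its mass outside the ball. The resulting log-Sobolev inequality is therefore not global. No positive constant is obtained when the equilibrium itself is spread out, as happens at high temperature.

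Our main result removes $P_r$. Throughout, a measure of finite entropy is a probability measure with a finite second moment and $\Sigma<\infty$.

\begin{thm}\label{thm:main}
There is a universal constant $c_*>0$ with the following property. Suppose that Assumptions \ref{ass} hold, together with one of the conditions
\begin{enumerate}[(a)]
\item $\sigma=0$, $\beta<2\gamma$, and $\lambda=\lambda_0$;
\item $\sigma>0$, $V$ and $W$ grow at most polynomially, $\lambda=c_*\min(\alpha,\gamma)$, and $\beta\le\lambda$.
\end{enumerate}
Then any two measures $\rho_0,\rho_1$ of finite entropy with the same center of mass satisfy
\begin{equation}\label{eq:main}
\Sigma(\rho_0)-\Sigma(\rho_1)\le A\sqrt{D(\rho_0)}\,W_2(\rho_0,\rho_1)-\frac\lambda2W_2(\rho_0,\rho_1)^2,\qquad A=\frac32+\frac\beta{4\lambda}.
\end{equation}
\end{thm}

\begin{rmk}\
\begin{enumerate}[(i)]
\item Inequality \eqref{eq:main} has the usual consequences of an HWI inequality. Transportation and log-Sobolev inequalities hold on the whole class of measures with a given center of mass, and this class contains at most one stationary state (Corollary \ref{coro:main}).
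\item In case (a), neither the condition $\beta<2\gamma$ nor the constant $\lambda_0$ can be improved (Example \ref{ex:1}). Moreover $A$ cannot be replaced by $1$, however small $\beta$ is (Example \ref{ex:2}).
\item In case (b) we have $A<2$, and nothing depends on $\sigma$, $d$, $r$ or on upper bounds for the potentials. The value of $c_*$ given by the proof is extremely small. We do not know whether a positive constant exists at all temperatures under the sole condition $\beta<2\gamma$.
\item The idea of letting the diffusion compensate for a lack of convexity comes from Bolley, Gentil and Guillin \cite{BGG}, who treat small non-convex perturbations at a fixed temperature. We use the remainder in the convexity of $\int\mu\log\mu$ as in \cite{BK,CE}, and the localization lemma of \cite{LS}. The new point is Proposition \ref{prop:poinc}, which combines confinement, interaction and diffusion with a universal constant. For double-well potentials, see also the convergence theorem of Tugaut \cite{Tug} and, for quadratic $W$, the local log-Sobolev inequalities of Monmarch\'e and Reygner \cite{MR}.
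\end{enumerate}
\end{rmk}

If one insists on $A=1$, the constant has to depend on the measures. Our second theorem shows that it is enough to control one of them.

\begin{thm}\label{thm:one}
Suppose that Assumptions \ref{ass} hold and that $\sigma\ge0$. Let $\rho_0,\rho_1$ have finite entropy and centers of mass $m_0,m_1$, and put
\[
M=\frac1{r^2}\min_{i=0,1}\int|x|^2\rho_i(dx).
\]
\begin{enumerate}[(a)]
\item Inequality \eqref{eq:hwi} holds with $\sqrt{D(\rho_0)}+\frac\gamma2|m_0-m_1|$ in place of $\sqrt{D(\rho_0)}$, and with
\[
\lambda=\frac{\min(\alpha-2\gamma,2\gamma-\beta)}2-2\gamma M .
\]
\item If $\rho_0$ and $\rho_1$ are symmetric, then \eqref{eq:hwi} holds with $\lambda=\lambda_0-2\gamma M$.
\end{enumerate}
\end{thm}

In \cite{Mus}, the constant \eqref{eq:mus} is used through Chebyshev's inequality, which bounds $r^2P_r$ by the \emph{larger} of the two second moments. Theorem \ref{thm:one} gives the same formula with the \emph{smaller} one. It does so for symmetric measures, and for measures with the same center when $\alpha+\beta\ge4\gamma$. It does not contain \eqref{eq:mus}, since $P_r$ may be smaller than $M$. For even $V$ and symmetric measures, it extends Theorem \ref{thm:main}(a) to an explicit range of positive temperatures (Corollary \ref{coro:low}).

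\subsection{Application to log gases}
The log gas corresponds to $d=1$, $\sigma=0$ and $W=-\log|\cdot|$. Then $W'*\mu=-H\mu$, where $H\mu(x)=\mathrm{p.v.}\int(x-y)^{-1}\mu(dy)$. Its HWI inequality is due to Ledoux and Popescu \cite{LP} for convex $V$, and it was proved with the constant \eqref{eq:mus} in \cite{Mus}.

\begin{thm}\label{thm:log}
Let $V\in C^2(\R)$ satisfy (A1). Then Theorem \ref{thm:one} holds for the log gas with $\gamma=1/(4r^2)$.
\end{thm}

\subsection{The quartic log gas}
Let $V(x)=x^4/4+cx^2/2$, and let $\mu_V$ be the minimizer of $\Sigma$. Donati-Martin, Groux and Ma\"ida \cite{DGM} proved that compactly supported solutions converge to $\mu_V$ when $c\ge-2$. Under a moment bound, positive HWI constants are given in \cite{Mus} for $c>-1/(4\sqrt{17})$ if the center of mass is fixed, and for $c>-1/\sqrt6$ if the measures are symmetric. Near $\mu_V$ we find the exact range of $c$, with neither restriction.

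\begin{thm}\label{thm:quartic}
If $c>-2$ and $0<\lambda<\frac16\big(2c+\sqrt{c^2+12}\big)$, there is $\varepsilon>0$ such that \eqref{eq:hwi} holds for all $\rho_0,\rho_1$ of finite entropy with $W_1(\rho_i,\mu_V)\le\varepsilon$, $i=0,1$. If $c\le-2$, this fails for all $\lambda>0$ and $\varepsilon>0$.
\end{thm}

Section \ref{sec:2} fixes the notation and collects two standard facts. Theorems \ref{thm:main} and \ref{thm:one} are proved in Sections \ref{sec:3} and \ref{sec:4}, each followed by its consequences for \eqref{eq:gm}. Section \ref{sec:5} deals with log gases. Two lemmas are proved in the appendices.

\section{Preliminaries and notation}\label{sec:2}

Assumptions \ref{ass} are in force until the end of Section \ref{sec:4}. They imply that $V$ grows at least quadratically, that $W\ge W(0)$, and that
\begin{equation}\label{eq:V}
\tfrac12D^2V(x)\ge\lambda_0-\gamma\one_{|x|\le r}.
\end{equation}
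We define $D(\rho)$ by the formula above if $|\nabla V|+|\nabla W|*\rho\in L^2(\rho)$ and, when $\sigma>0$, $\rho$ has finite Fisher information. Otherwise $D(\rho)=+\infty$.

Given a coupling $(X_0,X_1)$ of $\rho_0$ and $\rho_1$, we write $\theta=X_1-X_0$ and $X_t=X_0+t\theta$. A prime denotes an independent copy. Put
\[
Q_t=\frac12\E\langle D^2V(X_t)\theta,\theta\rangle+\frac12\E\langle D^2W(X_t-X_t')(\theta-\theta'),\theta-\theta'\rangle .
\]

\begin{lem}\label{lem:taylor}
If $\rho_0,\rho_1$ have finite entropy, $D(\rho_0)<\infty$ and the coupling is optimal, then
\begin{equation}\label{eq:taylor}
\Sigma(\rho_0)-\Sigma(\rho_1)\le\sqrt{D(\rho_0)}\,W_2(\rho_0,\rho_1)-\int_0^1(1-t)Q_t\,dt .
\end{equation}
In particular,
\begin{equation}\label{eq:semi}
\Sigma(\rho_0)-\Sigma(\rho_1)\le\sqrt{D(\rho_0)}\,W_2(\rho_0,\rho_1)+\frac\beta4W_2(\rho_0,\rho_1)^2 .
\end{equation}
\end{lem}

\begin{proof}
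Apply Taylor's formula to $V(X_t)$ and $W(X_t-X_t')$ and take expectations. The increment of the last two terms of $\Sigma$ from $\rho_0$ to $\rho_1$ is
\begin{equation}\label{eq:incr}
\E\Big[\theta\cdot\Big(\frac12\nabla V+\nabla W*\rho_0\Big)(X_0)\Big]+\int_0^1(1-t)Q_t\,dt .
\end{equation}
For $\sigma>0$, the increment of $\int\rho\log\rho$ is at least $\E[\theta\cdot\nabla\log\rho_0(X_0)]$, by displacement convexity \cite[Chapter 10]{AGS}. Conclude with the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:gibbs}
Let $\sigma>0$, and let $V,W$ grow at most polynomially. Among the measures with a given center of mass, $\Sigma$ has a minimizer $\mu$, and
\begin{equation}\label{eq:gibbs}
\mu=e^{-\Phi/\sigma},\qquad\Phi(x)=\tfrac12V(x)+W*\mu(x)-b\cdot x-b_0
\end{equation}
for some $b\in\R^d$ and $b_0\in\R$. If $V$ is even, there is a symmetric probability measure of this form with $b=0$. These measures have all their moments and a $C^1$ density, and $\nabla\Phi\in L^2(\mu)$.
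\end{lem}

\begin{proof}
Up to a constant, the first two terms of $\Sigma$ form $\sigma$ times a relative entropy with respect to $e^{-V/(2\sigma)}$. So $\Sigma$ is weakly lower semicontinuous, second moments are bounded on its sublevel sets, and a minimizer $\mu$ exists.

Consider the variations $(1+\varepsilon h)\mu$, with $h$ bounded and orthogonal in $L^2(\mu)$ to affine functions. They give \eqref{eq:gibbs} $\mu$-almost everywhere. Hence $\mu$ has Gaussian tails. If $\mu$ vanished on a set of positive Lebesgue measure, mixing it with a small amount of a Gaussian with the same center would decrease $\Sigma$, because $s\log s$ has slope $-\infty$ at $0$. This proves \eqref{eq:gibbs}. The regularity statements follow, as $\nabla V$ and $\nabla W$ grow polynomially by semiconvexity. For even $V$, minimize among symmetric measures and use even variations.
\end{proof}

By a solution of \eqref{eq:gm} we mean one with finite initial entropy that satisfies
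\begin{equation}\label{eq:diss}
\Sigma(\mu_t)+\int_s^tD(\mu_u)\,du\le\Sigma(\mu_s),\qquad0\le s\le t .
\end{equation}
Existence is discussed in \cite{CMV,AGS}. Solutions appear only in the two corollaries.

\section{Proof of Theorem \ref{thm:main}}\label{sec:3}

We first reduce the theorem to two estimates relative to one reference measure.

\begin{lem}\label{lem:red}
Let $\lambda>0$, and let $\mu,\rho_0,\rho_1$ have finite entropy. If
\begin{equation}\label{eq:two}
\lambda W_2(\rho_0,\mu)\le\sqrt{D(\rho_0)}\qquad\text{and}\qquad\frac\lambda2W_2(\rho_1,\mu)^2\le\Sigma(\rho_1)-\Sigma(\mu),
\end{equation}
then \eqref{eq:main} holds.
\end{lem}

\begin{proof}
Put $s=\sqrt{D(\rho_0)}/\lambda$ and $w=W_2(\rho_0,\rho_1)$. The right side of \eqref{eq:main} equals
\[
\lambda sw+\Big(\frac\lambda2+\frac\beta4\Big)sw-\frac\lambda2w^2 .
\]
If $w\le s$, the claim follows from \eqref{eq:semi}. Let $w\ge s$. Then \eqref{eq:semi} gives $\Sigma(\rho_0)-\Sigma(\mu)\le(\lambda+\beta/4)s^2$, and the triangle inequality gives $\Sigma(\rho_1)-\Sigma(\mu)\ge\frac\lambda2(w-s)^2$. Subtract, and use $s^2\le sw$.
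\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $z=x-y$. The segment $[x,y]$ meets the ball of radius $r$ in a set of length at most $\min(|z|,2r)$. By \eqref{eq:V} and (A2),
\[
\tfrac12z\cdot(\nabla V(x)-\nabla V(y))\ge\lambda_0|z|^2-\gamma|z|\min(|z|,2r),\qquad z\cdot\nabla W(z)\ge\gamma|z|\min(|z|,2r).
\]
Let $\rho$ have center $m$, with $|\nabla V|+|\nabla W|*\rho\in L^2(\rho)$. Adding the two inequalities and integrating against $\frac12\rho\otimes\rho$, we get
\begin{equation}\label{eq:virial}
\int(x-m)\cdot\Big(\frac12\nabla V+\nabla W*\rho\Big)d\rho\ge\lambda_0W_2(\rho,\delta_m)^2 .
\end{equation}
By Cauchy--Schwarz, this is the first condition in \eqref{eq:two} for $\mu=\delta_m$.

Next let $X$ have a compactly supported law $\rho$ with center $m$, and let $\rho^t$ be the law of $m+t(X-m)$. Applied to $\rho^t$, inequality \eqref{eq:virial} reads $\frac d{dt}\Sigma(\rho^t)\ge\lambda_0tW_2(\rho,\delta_m)^2$. Therefore
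\[
\Sigma(\rho)-\Sigma(\delta_m)\ge\frac{\lambda_0}2W_2(\rho,\delta_m)^2 .
\]
This extends to all $\rho$ of finite entropy by conditioning on large balls. Lemma \ref{lem:red} applies.
\end{proof}

We turn to case (b). We may decrease $\alpha$ and $\gamma$ to $\kappa=\min(\alpha,\gamma)$. After dividing lengths by $r$ and $\Sigma$ by $\kappa r^2$, we may thus assume that
\[
r=\alpha=\gamma=1 .
\]
Fix $\eta=10^{-3}$ and assume $\beta\le\eta/48$. The letter $C$ stands for universal constants. The following Hardy inequality is proved in Appendix \ref{app:A}.

\begin{lem}\label{lem:hardy}
Let $z\in\R^d$, and let $\mu=e^{-(\Phi_1+\Phi_2)/\sigma}$ be a probability density, where $\Phi_2:\R^d\to\R$ is convex and $\Phi_1\in C^2$. Suppose that
\[
D^2\Phi_1\ge-\frac\beta2\ \text{ on }\R^d,\qquad D^2\Phi_1\ge\frac18\ \text{ on }\{|x-z|>1\},\qquad\mu(|x-z|>1+2\eta)>\frac1{10}.
\]
Let $B=\{|x-z|<1+\eta\}$. Then every bounded $C^1$ function $u\ge0$ satisfies
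\[
\int_Bu\,d\mu\le C\int_{B^c}u\,d\mu+C\min(\sigma,1)\int|\nabla u|\,d\mu .
\]
\end{lem}

Call $x$ and $y$ \emph{neighbors}, and write $x\sim y$, if $|x-y|\le2-\eta$. Let $\varphi(s)=\min(s,s^2)$, and let $\|\cdot\|$ be the operator norm.

\begin{prop}\label{prop:poinc}
Let $\mu$ be as in Lemma \ref{lem:gibbs}, and let $\theta\in L^2(\mu)$ be a $C^1$ vector field. Then $\int|\theta|^2d\mu\le C\cR$, where
\begin{align*}
\cR={}&\sigma\int\varphi(\|\nabla\theta\|)\,d\mu+\int_{\{|x|\ge1+\eta\}\cup\{|\theta|>4\}}|\theta|^2d\mu\\
&+\iint_{x\sim y}|\theta(x)-\theta(y)|^2\mu(dx)\mu(dy)+\Big|\int\theta\,d\mu\Big|^2 .
\end{align*}
\end{prop}

\begin{proof}
We begin with a consequence of Lemma \ref{lem:hardy}. Suppose that its hypotheses hold for some $z$. Let $S$ be a closed convex set containing $0$, and let $g=\operatorname{dist}(\theta,S)\le|\theta|$. The function $u=g^2/(1+g^2)$ is $C^1$, with $u\le1$ and $|\nabla u|\le2\sqrt u\,\|\nabla\theta\|$. Treating $\|\nabla\theta\|\le1$ and $\|\nabla\theta\|>1$ separately, we find
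\[
C\min(\sigma,1)|\nabla u|\le\frac u2+2(C+C^2)\,\sigma\varphi(\|\nabla\theta\|).
\]
Insert this in the lemma and absorb $\frac12\int_Bu\,d\mu$. Since $g^2\le17u$ on $\{|\theta|\le4\}$, we obtain
\begin{equation}\label{eq:g}
\int g^2d\mu\le C\int_{|x-z|\ge1+\eta}g^2d\mu+C\cR .
\end{equation}

Let $\Omega=\{|x|\le1+2\eta\}$. For $z\in\Omega$, let $K_z$ be the set of points of $\Omega$ that are not neighbors of $z$. There are three cases.

\emph{Case 1: $\mu(\Omega^c)>1/10$.} Apply \eqref{eq:g} with $z=0$, $\Phi_1=V/2$ and $S=\{0\}$.

\emph{Case 2: $\mu(\Omega)\ge9/10$, and $\mu(K_z)\le1/4$ for all $z\in\Omega$.} The common neighbors of any two points $x,y\in\Omega$ have mass at least $2/5$. Average the inequality
\[
|\theta(x)-\theta(y)|^2\le2|\theta(x)-\theta(z)|^2+2|\theta(y)-\theta(z)|^2
\]
over these neighbors $z$. This gives
\[
2\mu(\Omega)\int_\Omega|\theta|^2d\mu-2\Big|\int_\Omega\theta\,d\mu\Big|^2=\iint_{\Omega\times\Omega}|\theta(x)-\theta(y)|^2\mu(dx)\mu(dy)\le10\cR .
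\]
We also have $\int_{\Omega^c}|\theta|^2d\mu\le\cR$ and $|\int_\Omega\theta\,d\mu|^2\le2\cR$. The claim follows.

\emph{Case 3: $\mu(K_z)>1/4$ for some $z\in\Omega$.} Put $K=K_z$ and $U=\{x\in\Omega:|x-z|\ge1\}$, so that $K\subset U$. For $y\in K$ and $x\in U$, the parallelogram identity gives
\[
|y+z|^2\le4(1+2\eta)^2-(2-\eta)^2<0.15^2,\qquad|x+z|^2\le4(1+2\eta)^2-1<1.74^2 .
\]
Thus every point of $U$ is a neighbor of every point of $K$.

Let $\Phi_1=\frac12V+\int_KW(\cdot-y)\mu(dy)$. Then $D^2\Phi_1\ge\frac14-\frac\beta2\ge\frac18$ on $U$, and $D^2\Phi_1\ge\frac12$ on $\Omega^c$. Since $K\subset\{|x-z|>1+2\eta\}$, the hypotheses of Lemma \ref{lem:hardy} hold at $z$.

Let $\bar\theta$ be the $\mu$-average of $\theta$ over $K$. By Jensen's inequality, $\int_U|\theta-\bar\theta|^2d\mu\le4\cR$. Take for $S$ the segment $[0,\bar\theta]$. Then $\int_{U\cup\Omega^c}g^2d\mu\le5\cR$, and \eqref{eq:g} gives $\int g^2d\mu\le C\cR$. We can therefore write
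\[
\theta(x)=s(x)\bar\theta+e(x),\qquad0\le s\le1,\quad s=1\text{ on }U,\quad\int|e|^2d\mu\le C\cR .
\]
Integrate this identity. As $\int s\,d\mu\ge1/4$ and $|\int\theta\,d\mu|^2\le\cR$, we get $|\bar\theta|^2\le C\cR$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\mu$ be given by Lemma \ref{lem:gibbs} for the common center $m$ of $\rho_0$ and $\rho_1$. Consider first a measure $\rho$ of finite entropy, with a positive $C^1$ density and an arbitrary center $m_\rho$. The Brenier map between two positive, locally H\"older densities on $\R^d$ is a $C^1$ diffeomorphism \cite{CF}. Write the map from $\mu$ to $\rho$ as $x+\theta(x)$. The matrix $\nabla\theta$ is symmetric, with eigenvalues larger than $-1$.

By the change of variables formula,
\[
\int\rho\log\rho-\int\mu\log\mu=-\int\log\det(I+\nabla\theta)\,d\mu .
\]
Since $\Div\theta\ge-d$, integration by parts with a cutoff and Fatou's lemma give $\int\Div\theta\,d\mu\le-\int\theta\cdot\nabla\mu$. Also, $s-\log(1+s)\ge\varphi(|s|)/4$ for $s>-1$. Hence
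\[
\int\rho\log\rho-\int\mu\log\mu\ge\int\theta\cdot\nabla\mu+\frac14\int\varphi(\|\nabla\theta\|)\,d\mu .
\]
Multiply by $\sigma$ and add \eqref{eq:incr}. By \eqref{eq:gibbs}, the first order terms add up to $b\cdot(m_\rho-m)$. With $X_0\sim\mu$, we obtain
\begin{multline}\label{eq:rem}
\Sigma(\rho)-\Sigma(\mu)-b\cdot(m_\rho-m)+\frac\beta4W_2(\rho,\mu)^2\ge\frac\sigma4\int\varphi(\|\nabla\theta\|)\,d\mu\\
+\frac12\int_0^1(1-t)\,\E\big[|\theta|^2\one_{|X_t|>1}+|\theta-\theta'|^2\one_{|X_t-X_t'|\le2}\big]dt .
\end{multline}

We compare the right side with $\cR$. A particle with $|\theta|>4$ spends a time at most $1/2$ in the unit ball. A particle with $|\theta|\le4$ and $|X_0|\ge1+\eta$ is outside the unit ball for $t<\eta/4$. Two particles which start as neighbors, with $|\theta|,|\theta'|\le4$, stay within distance $2$ for $t\le\eta/8$. For any other pair of neighbors,
\[
|\theta-\theta'|^2\le4|\theta|^2\one_{|\theta|>4}+4|\theta'|^2\one_{|\theta'|>4}.
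\]
So the right side of \eqref{eq:rem} is at least $C^{-1}(\cR-|m_\rho-m|^2)$. By Proposition \ref{prop:poinc}, there is a universal $c_1>0$ such that
\begin{equation}\label{eq:tal}
\Sigma(\rho)-\Sigma(\mu)\ge\Big(c_1-\frac\beta4\Big)W_2(\rho,\mu)^2+b\cdot(m_\rho-m)-C|m_\rho-m|^2 .
\end{equation}

Inequality \eqref{eq:tal} extends to every $\rho$ of finite entropy. Indeed, condition $\rho$ on a large ball, then mollify, then mix with a small amount of $\mu$. Each of these approximations converges in $W_2$. Along each of them, the upper limit of $\Sigma$ is at most its value at the limit. This follows from dominated convergence and, in the last two steps, from the convexity of $s\log s$.

Set $c_*=\min(c_1/2,\eta/48)$, so that $\beta\le\lambda=c_*$. If $m_\rho=m$, then \eqref{eq:tal} and \eqref{eq:semi} give
\[
\frac{7\lambda}4W_2(\rho,\mu)^2\le\Sigma(\rho)-\Sigma(\mu)\le\sqrt{D(\rho)}\,W_2(\rho,\mu)+\frac\lambda4W_2(\rho,\mu)^2 .
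\]
Both conditions in \eqref{eq:two} follow, and Lemma \ref{lem:red} applies.
\end{proof}

\begin{coro}\label{coro:main}
Under the hypotheses of Theorem \ref{thm:main}, let $\mathcal C$ be the class of measures of finite entropy with a given center of mass. Then $\Sigma$ has a unique minimizer $\mu_\infty$ in $\mathcal C$, and $D$ vanishes at no other element of $\mathcal C$. Moreover:
\begin{enumerate}[(i)]
\item $\frac\lambda2W_2(\rho,\mu_\infty)^2\le\Sigma(\rho)-\Sigma(\mu_\infty)$ for all $\rho\in\mathcal C$;
\item $2\lambda(\Sigma(\rho)-\Sigma(\mu_\infty))\le A^2D(\rho)$ for all $\rho\in\mathcal C$;
\item every solution of \eqref{eq:gm} that stays in $\mathcal C$ satisfies
\[
W_2(\mu_t,\mu_\infty)^2\le\frac2\lambda\big(\Sigma(\mu_0)-\Sigma(\mu_\infty)\big)e^{-2\lambda t/A^2}.
\]
\end{enumerate}
\end{coro}

\begin{proof}
Take for $\mu_\infty$ the reference measure used above, for which (i) has been proved. For (ii), maximize the right side of \eqref{eq:main} over the value of $W_2$. The uniqueness statements follow from (i) and (ii). Finally, (ii) and \eqref{eq:diss} give the decay of the entropy, and (i) turns it into (iii).
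\end{proof}

Symmetric solutions have their center at the origin, so (iii) applies to all of them.

\section{Proof of Theorem \ref{thm:one}}\label{sec:4}

The proof of \eqref{eq:mus} in \cite{Mus} bounds $Q_t$ for each $t$, and so it needs most of the mass to remain in the ball. We integrate in $t$ first. If two particles start near the origin and only one of them has left the ball, that one cannot be much slower than the other. Its contribution then pays for the interaction that has been lost. The next lemma, proved in Appendix \ref{app:B}, makes this precise.

\begin{lem}\label{lem:pair}
Let $X_t=X_0+t\theta$ and $X_t'=X_0'+t\theta'$ be two deterministic paths. Put $x=|X_0|$, $y=|X_0'|$, $v=|\theta|$, $v'=|\theta'|$, and
\[
\chi_t=\one_{|X_t|\le1},\qquad\chi_t'=\one_{|X_t'|\le1},\qquad J_t=\one_{|X_t|+|X_t'|\le2}.
\]
Then
\begin{equation}\label{eq:pair1}
\int_0^12t\,(v'^2-v^2)\chi_t'(1-\chi_t)\,dt\le(xv'+yv)^2\one_{v'>v}.
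\end{equation}
If moreover $X_0\cdot X_1\ge0$ and $X_0'\cdot X_1'\ge0$, then
\begin{equation}\label{eq:pair2}
\int_0^12t\big[(v^2+v'^2)J_t-v^2\chi_t-v'^2\chi_t'\big]dt\ge-2(x^2v'^2+y^2v^2).
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By scaling, let $r=1$. In case (a), consider any square integrable coupling $(X_0,X_1)$. In case (b), consider any such coupling which has the same law as $(-X_0,-X_1)$ and satisfies $X_0\cdot X_1\ge0$ almost surely; then $\E\theta=0$. Put $w^2=\E|\theta|^2$. We claim that, if $\E|X_0|^2=M$,
\begin{equation}\label{eq:claim}
\int_0^12tQ_t\,dt\ge\lambda w^2-\gamma|\E\theta|\,w .
\end{equation}
We use the notation of Lemma \ref{lem:pair}. By independence, $\E(x^2v'^2+y^2v^2)=2Mw^2$.

In case (a), let $p=\E(1-\chi_t)$, $E_{\rm in}=\E[v^2\chi_t]$ and $E_{\rm out}=w^2-E_{\rm in}$. As in \cite{Mus}, we keep only the interactions inside the ball:
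\[
Q_t\ge\frac\alpha2E_{\rm out}-\frac\beta2E_{\rm in}+\gamma(1-p)E_{\rm in}-\gamma|\E[\theta\chi_t]|^2 .
\]
Moreover,
\[
|\E[\theta\chi_t]|^2=|\E[\theta(1-\chi_t)]|^2+\E\theta\cdot\E[\theta(2\chi_t-1)]\le pE_{\rm out}+|\E\theta|\,w .
\]
It follows that
\[
Q_t\ge\Big(\gamma-\frac\beta2\Big)E_{\rm in}+\Big(\frac\alpha2-\gamma\Big)E_{\rm out}-\gamma\big[pE_{\rm in}-(1-p)E_{\rm out}\big]-\gamma|\E\theta|\,w .
\]
The square bracket equals $\E[(v'^2-v^2)\chi_t'(1-\chi_t)]$. Use \eqref{eq:pair1} and exchange the two copies. The integral of the bracket against $2t\,dt$ is then at most $\frac12\E(xv'+yv)^2\le2Mw^2$. This proves \eqref{eq:claim}.

In case (b), note that $\one_{|X_t-X_t'|\le2}\ge J_t$. Changing the sign of the second copy does not affect $J_t$, so $\E[\theta\cdot\theta'J_t]=0$. With \eqref{eq:V}, this gives
\[
Q_t\ge\lambda_0w^2+\frac\gamma2\E\big[(v^2+v'^2)J_t-v^2\chi_t-v'^2\chi_t'\big],
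\]
and \eqref{eq:claim} follows from \eqref{eq:pair2}.

Now take an optimal coupling of $\rho_0$ and $\rho_1$. In case (b), average its law with its reflection. The result is optimal and symmetric. Its support is monotone and contains $(-x_0,-x_1)$ along with $(x_0,x_1)$, so $X_0\cdot X_1\ge0$. By \eqref{eq:taylor}, it remains to prove \eqref{eq:claim} with the weight $2(1-t)$ in place of $2t$.

If the minimum defining $M$ is attained by $\rho_1$, apply \eqref{eq:claim} to $(X_1,X_0)$. If it is attained by $\rho_0$, apply \eqref{eq:claim} to $(X_0,X_T)$ for $0<T\le1$. This gives $\int_0^T2tQ_t\,dt\ge T^2(\lambda w^2-\gamma|\E\theta|w)$, and we conclude with the identity
\[
\int_0^12(1-t)Q_t\,dt=\int_0^1\frac1{T^2}\int_0^T2tQ_t\,dt\,dT .\qedhere
\]
\end{proof}

\begin{coro}\label{coro:low}
Let $V$ be even and $\beta<2\gamma$. If $\sigma>0$, let $V$ and $W$ grow at most polynomially. Suppose that
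\[
\lambda:=\lambda_0-\frac{2\gamma\sigma d}{\lambda_0r^2}>0 .
\]
Then \eqref{eq:main} holds for all symmetric $\rho_0,\rho_1$ of finite entropy. On the class of these measures, the conclusions of Corollary \ref{coro:main} hold with $A$ replaced by $1$.
\end{coro}

\begin{proof}
Let $\mu_\infty$ be $\delta_0$ if $\sigma=0$, and the symmetric measure of Lemma \ref{lem:gibbs} otherwise. Then $D(\mu_\infty)=0$. For $\rho=\mu_\infty$, the left side of \eqref{eq:virial} equals $\sigma d$, by integration by parts. Hence $\int|x|^2d\mu_\infty\le\sigma d/\lambda_0$. For every symmetric $\rho$, Theorem \ref{thm:one}(b) applied to $(\mu_\infty,\rho)$ and to $(\rho,\mu_\infty)$ gives
\[
\frac\lambda2W_2(\rho,\mu_\infty)^2\le\Sigma(\rho)-\Sigma(\mu_\infty)\le\sqrt{D(\rho)}\,W_2(\rho,\mu_\infty)-\frac\lambda2W_2(\rho,\mu_\infty)^2 .
\]
This implies \eqref{eq:two}, and the rest follows as in Corollary \ref{coro:main}.
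\end{proof}

We close the section with the examples announced in the introduction. In both, $\sigma=0$, $r=1$ and $V$ is even.

\begin{exa}\label{ex:1}
Let $d=1$. Choose $V''(0)=-\beta$ and $W''(0)=\gamma$, with $V''=\alpha$ and $W''=0$ near infinity. Let $\rho_0=\delta_0$ and $\rho_1=\frac12(\delta_s+\delta_{-s})$. Since $D(\rho_0)=0$, inequality \eqref{eq:main} with any factor $A$ implies
\[
\frac\lambda2s^2\le\frac12(V(s)-V(0))+\frac14(W(2s)-W(0)).
\]
Letting $s\to0$ and $s\to\infty$ gives $\lambda\le\lambda_0$.
\end{exa}

\begin{exa}\label{ex:2}
Let $d=2$, $0<\varepsilon<1/2$, $0<p<1$ and $R\ge6$. Take $W$ radial and convex, with $D^2W=\gamma I$ for $|x|\le2$ and $D^2W\le3\gamma/|x|$ for $|x|\ge3$. Take
\[
V(x)=-\frac\beta2|x|^2+L\Big(|x|-\frac12\Big)_+^3+N\psi(x_2).
\]
Here $L$ is large enough for (A1), and $\psi\in C^2$ is even and convex, with $\psi'=1$ on $[\varepsilon/2,\infty)$. Let
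\[
\rho_0=\frac{1-p}2(\delta_{\varepsilon e_2}+\delta_{-\varepsilon e_2})+\frac p2(\delta_{Re_1}+\delta_{-Re_1}),\qquad f=\frac12\nabla V+\nabla W*\rho_0 .
\]
For small $s>0$, let $\rho_1=(\mathrm{Id}-sf)\#\rho_0$. Then $W_2(\rho_0,\rho_1)=s\sqrt{D(\rho_0)}$. Expanding \eqref{eq:hwi} to second order in $s$ gives $\lambda\le Q_0/D(\rho_0)$, where $Q_0$ is computed with $\theta=f(X_0)$.

As $N\to\infty$, we have $f=\pm\frac N2e_2+O(1)$ at the inner atoms. At the outer atoms, $f$ is parallel to $e_1$ and independent of $N$. Hence
\[
\lim_{N\to\infty}\frac{Q_0}{D(\rho_0)}\le\gamma-\frac\beta2-\gamma p\Big(1-\frac3R\Big).
\]
This is negative for $p$ close to $1$ and $R$ large. So \eqref{eq:hwi} can fail for every $\lambda\ge0$, even for symmetric measures. If instead $R=6$ and $\varepsilon^2=p$, then $M\le37p$. Taking $\alpha\ge2\gamma-\beta$, we see that the loss $2\gamma M$ in Theorem \ref{thm:one}(b) cannot be replaced by $o(M)$.
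\end{exa}

\section{Application to log gases}\label{sec:5}

Here $D(\rho)=\int(V'/2-H\rho)^2d\rho$ if $\rho$ has a density in $L^3(\R)$ and $V'\in L^2(\rho)$. Otherwise $D(\rho)=+\infty$. We define $Q_t$ with $W''(z)=z^{-2}$.

\subsection{The HWI inequality}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Section \ref{sec:4} uses $W$ only through \eqref{eq:taylor} and the bound $W''(z)\ge\gamma\one_{|z|\le2r}$. It is thus enough to check \eqref{eq:taylor}, which we do along the lines of \cite{LP}.

Let $D(\rho_0)<\infty$. The truncated Hilbert transforms of $\rho_0$ converge in $L^3(\R)$, hence in $L^2(\rho_0)$. Therefore every Lipschitz function $\xi$ satisfies
\[
\iint\frac{\xi(x)-\xi(y)}{x-y}\rho_0(dx)\rho_0(dy)=2\int\xi\,H\rho_0\,d\rho_0 .
\]
Let $T$ be the monotone map from $\rho_0$ to $\rho_1$, and let $q(x,y)=(T(x)-T(y))/(x-y)$. Then $q>0$ almost surely, as $\rho_1$ has no atoms. Approximate $T$ by nondecreasing Lipschitz functions, $\rho_0$-almost everywhere and in $L^2(\rho_0)$. Fatou's lemma and the case $\xi(x)=x$ give
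\[
\iint(q-1)\,d\rho_0\,d\rho_0\le2\int(T(x)-x)H\rho_0(x)\,\rho_0(dx).
\]
On the other hand,
\[
-\log q=-(q-1)+\int_0^1(1-t)\frac{(q-1)^2}{(1-t+tq)^2}\,dt .
\]
So $\Sigma(\rho_1)-\Sigma(\rho_0)$ is at least the quantity \eqref{eq:incr}, and \eqref{eq:taylor} follows.
\end{proof}

\subsection{The quartic potential}
For $c\ge-2$, the equilibrium measure is $\mu_V=h\,\omega$, where
\[
\omega(dy)=\frac1{2\pi}\sqrt{(4a^2-y^2)_+}\,dy,\qquad h(y)=y^2+c+2a^2,\qquad a^2=\frac{\sqrt{c^2+12}-c}6 .
\]
For $c<-2$, it has a bounded, even, compactly supported density which vanishes near $0$. In all cases $D(\mu_V)=0$; see \cite{DGM}. Note that $h(0)/2=\frac16(2c+\sqrt{c^2+12})$ is positive for $c>-2$ and vanishes at $c=-2$.

\begin{proof}[Proof of Theorem \ref{thm:quartic}]
Let $c>-2$, $\delta>0$ and $k(z)=1/(z^2+\delta^2)\le W''(z)$. We use the classical ground state substitution (see \cite{FS}) with the weight $1/h$. From
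\[
2\theta\theta'\le\theta^2\frac{h(X_t)}{h(X_t')}+\theta'^2\frac{h(X_t')}{h(X_t)}
\]
we get $Q_t\ge\E[\theta^2G_{\rho_t}(X_t)]$. Here $\rho_t$ is the law of $X_t$, and
\[
G_\rho(x)=\frac12V''(x)+\int k(x-y)\Big(1-\frac{h(x)}{h(y)}\Big)\rho(dy).
\]
For $\rho=\mu_V$ the integral equals
\[
\int\frac{y^2-x^2}{(x-y)^2+\delta^2}\,\omega(dy)=a^2-\delta^2(k*\omega)(x)-2x\operatorname{Re}\int\frac{\omega(dy)}{x+i\delta-y}.
\]
The density of $\omega$ is at most $a/\pi$, so $\delta^2k*\omega\le a\delta$. With $z=x+i\delta$, the last integral is $\frac12(z-\sqrt{z^2-4a^2})$, and the real part of this square root has the sign of $x$. The last term is thus at least $-x^2$, and $G_{\mu_V}\ge h/2-a\delta$.

The integrand defining $G_\rho(x)$ is Lipschitz in $y$, with constant at most $Lh(x)$ for some $L=L(c,\delta)$. In terms of quantile functions, $W_1$ is the $L^1$ distance and $t\mapsto\rho_t$ is a segment. So $W_1(\rho_t,\mu_V)\le\varepsilon$ for all $t$. For $L\varepsilon<1/2$ we obtain
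\[
G_{\rho_t}\ge\Big(\frac12-L\varepsilon\Big)h(0)-a\delta .
\]
Choose $\delta$, and then $\varepsilon$, so that the right side is at least $\lambda$. Then \eqref{eq:taylor} gives \eqref{eq:hwi}.

Now let $c\le-2$, and put $\rho^s=(1+s\operatorname{sgn}x)\mu_V$. The entropy $\Sigma(\rho^s)$ is an even quadratic polynomial in $s$, so $\Sigma(\rho^s)-\Sigma(\mu_V)=O(s^2)$. For $s>0$, any transport from $\mu_V$ to $\rho^s$ carries a mass at least $s/2$ across the origin. The density of $\mu_V$ is $O(x^2)$, so $\mu_V([-\ell s^{1/3},0])\le s/4$ for a suitable constant $\ell>0$. Therefore $W_2(\mu_V,\rho^s)^2\ge\ell^2s^{5/3}/4$. As $s\to0$, this contradicts \eqref{eq:hwi} for $(\rho_0,\rho_1)=(\mu_V,\rho^s)$ and any $\lambda>0$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:hardy}}\label{app:A}

We use the localization lemma of Lov\'asz and Simonovits \cite{LS}, in the form given in \cite[Section 2]{KLS}. Let $g_1,g_2$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. Then there are points $x_0,x_1$ and an affine function $\ell:[0,1]\to\R_+$ such that
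\[
\int_0^1\ell(t)^{d-1}g_i((1-t)x_0+tx_1)\,dt>0,\qquad i=1,2 .
\]

\begin{proof}[Proof of Lemma \ref{lem:hardy}]
Let $z=0$, and suppose that the inequality fails with a constant $C$. Apply localization to
\[
g_1=\big(u\one_B-Cu\one_{B^c}-C\min(\sigma,1)|\nabla u|\big)\mu,\qquad g_2=\Big(\one_{|x|>1+2\eta}-\frac1{10}\Big)\mu .
\]
The segment obtained meets both $B$ and $\{|x|>1+2\eta\}$. Parametrize its line by arclength $s$, so that $B$ corresponds to $(-s_1,s_1)$. Let $p$ be the probability density proportional to $\ell^{d-1}\mu$ on the segment, extended by zero. Reversing the orientation if necessary, we have
\[
\int_{s_1+\eta}^\infty p>\frac1{20}.
\]
Inside the segment write $p=e^{-\psi}$. Then $\psi-\Phi_1/\sigma$ is convex. So, as a distribution, $\psi''\ge1/(8\sigma)$ outside the unit ball, and $\psi''\ge-\beta/(2\sigma)$ on the remaining interval, whose length is at most $2$.

Let $L$ be the right derivative of $\psi$ at $s_1+2\eta/3$. To the right of this point, $p(s+\eta/3)\le e^{-L\eta/3}p(s)$. Integrating gives $e^{-L\eta/3}\ge1/20$, hence $L\le9/\eta$.

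Let $s_0$ be the left end of the part of the segment that lies in $B$, and let $I=(s_0,s_1+\eta/3]$. This interval has length less than $3$, and on it
\[
\psi'\le L-\frac\eta{24\sigma}+\frac\beta\sigma\le\frac9\eta-\frac\eta{48\sigma}.
\]
Consequently there is a universal $C_0$ such that, for $s\in I$,
\[
F(s):=\int_{s_0}^sp\le p(s)\int_0^3\exp\Big(\frac{9t}\eta-\frac{\eta t}{48\sigma}\Big)dt\le C_0\min(\sigma,1)\,p(s).
\]
For $s\in[s_1,s_1+\eta/3]$, an integration by parts yields
\[
\int_{s_0}^{s_1}up\le u(s)F(s)+\int_{s_0}^s|u'|F\le C_0u(s)p(s)+C_0\min(\sigma,1)\int|\nabla u|\,p .
\]
Average over these values of $s$. If $C\ge3C_0/\eta$, we find that the weighted integral of $g_1$ along the segment is not positive, a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem:pair}}\label{app:B}

\begin{proof}[Proof of \eqref{eq:pair1}]
We may assume that $v'>v$ and that $\{t:\chi_t'=1,\ \chi_t=0\}$ is not empty. Let $t_1\le t_2$ be the infimum and the supremum of this set. Then $t_1v\ge1-x$ and $t_2v'\le1+y$, so $(1-x)t_2v'\le(1+y)t_1v$. It follows that $0\le t_2v'-t_1v\le xv'+yv$. The integral is at most
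\[
(t_2^2-t_1^2)(v'^2-v^2)=(t_2v'-t_1v)^2-(t_2v-t_1v')^2\le(xv'+yv)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:pair2}]
Denote the integral by $G$, and note that $\chi_t\chi_t'\le J_t\le\max(\chi_t,\chi_t')$. Let $T$ be the last time in $[0,1]$ at which one of the paths lies in the closed unit ball. If there is no such time, or if $T=0$, then $G=0$. Otherwise replace $\theta,\theta'$ by $T\theta,T\theta'$. This preserves $G$ and the hypotheses, and it does not increase $v$ or $v'$.

By symmetry we may therefore assume that $|X_1'|\le1$. Since $X_0'\cdot X_1'\ge0$,
\begin{equation}\label{eq:speed}
v'^2\le1+y^2 .
\end{equation}
We will also use that, for $0\le\tau\le1$,
\begin{equation}\label{eq:elem}
x+v\tau\ge1\quad\Longrightarrow\quad1-\tau^2-x^2\le v^2(1-\tau^2).
\end{equation}
This is clear if $v\ge1$. Otherwise it follows from $(1-\tau^2)(1-v^2)\le(1-v\tau)^2\le x^2$.

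\emph{Case 1: $x\ge1$.} If $y>1$, the bound $G\ge-v^2-v'^2$ is enough. If $y\le1$, then $\chi'\equiv1$ and $J\ge\chi$. So $G\ge-v'^2$, which is again enough.

\emph{Case 2: $x<1<y$.} Write $\{\chi=1\}=[0,\tau]$. The bracket in \eqref{eq:pair2} is at least $-v^2$ on this interval, and at least $-v'^2$ afterwards. If $\tau=1$ we are done. Otherwise $x+v\tau\ge1$, and \eqref{eq:speed} and \eqref{eq:elem} give
\[
-G\le v^2\tau^2+v'^2(1-\tau^2)\le v^2\tau^2+x^2v'^2+2y^2v^2(1-\tau^2)\le x^2v'^2+2y^2v^2 .
\]

\emph{Case 3: $x<1$ and $y\le1$.} Now $\chi'\equiv1$, $\{\chi=1\}=[0,\tau_1]$ and $\{J=1\}=[0,\tau]$, with $\tau_1\le\tau$. Thus
\[
G=\Gamma-v'^2(1-\tau^2),\qquad\Gamma=v^2(\tau^2-\tau_1^2)\ge0,
\]
and we may assume $\tau<1$. Put $\Delta=(1-\tau)(1-y)$. By convexity of the norm, $|X_\tau'|\le1-\Delta$, so $|X_\tau|\ge1+\Delta$. As $|X_{\tau_1}|=1$, we have $v\tau_1\ge1-x$ and $v(\tau-\tau_1)\ge\Delta$.

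With $\zeta=1-x+\Delta>0$, this gives $\Gamma\ge\zeta^2-(1-x)^2$ and $v\tau\ge\zeta$. Hence
\begin{align*}
\Gamma+y^2v^2-(1-\tau^2-x^2)&\ge\zeta^2\Big(1+\frac{y^2}{\tau^2}\Big)-2\zeta+2\Delta+\tau^2\\
&\ge2\Delta-\frac{\tau^2}{\tau^2+y^2}(1-\tau^2-y^2)\ge0 .
\end{align*}
In the second line we minimized over $\zeta$. The last inequality holds because $\Delta\ge0$ and $2\Delta-(1-\tau^2-y^2)=(\tau+y-1)^2$. Together with \eqref{eq:speed} and \eqref{eq:elem}, this yields
\[
v'^2(1-\tau^2-x^2)\le(1+y^2)(1-\tau^2-x^2)_+\le\Gamma+2y^2v^2 .
\]
That is, $G\ge-x^2v'^2-2y^2v^2$.
\end{proof}

\end{document}
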